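# On the Limits of Estimating Kernel Means from Unlabeled Kernel Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median of incomplete U-statistics (MoIU) estimates the mean of a heavy-tailed pairwise kernel. Hieu and Ledent (2026) bounded its error by $O(\sigma\sqrt{\log(1/\delta)/n})$, where $\sigma^2$ is the full variance of the kernel. Estimators that sample blocks of observations are much more accurate on degenerate kernels, and we ask whether sampling pairs can catch up. MoIU never uses which pair produced which kernel value. We determine the minimax confidence radius of all estimators with this property, up to absolute constants and for all values of the two Hoeffding variances. For $\delta\le n^{-2}$, the MoIU rate cannot be improved even on canonical kernels, where labels allow the rate $\sigma\log(1/\delta)/n$. This rules out every block size, aggregation rule and exchangeable sampling scheme, and it already holds for the inner-product kernel. At moderate confidence the ordinary U-statistic is optimal. In a window between these regimes the radius contains an iterated logarithm, and we construct an estimator that attains it. Finally, we find the high-confidence rate for canonical kernels under a $p$-th moment assumption, for every $p>1$.

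## 1 Introduction

Median-of-means turns a variance bound into an exponential deviation bound. For pairwise problems, let $X_1,\dots,X_n$ be i.i.d. with law $\mathcal P$, let $h$ be a symmetric kernel, and let $\theta(h)\triangleq\mathbb E h(X_1,X_2)$. The variance of $h(X_1,X_2)$ splits as
$$\sigma^2(h)=2\sigma_1^2(h)+\sigma_2^2(h),\qquad \sigma_1^2(h)\triangleq\mathrm{Var}\big(\mathbb E[h(X_1,X_2)\mid X_1]\big).$$
The kernel is *canonical* if this conditional expectation is constant. We write $\Lambda_n$ for the set of pairs $i<j$, $U_n(h)$ for the average of $h(X_i,X_j)$ over $\Lambda_n$, and $L\triangleq\log(1/\delta)$.

Random blocks can be formed in two ways. The median of randomized U-statistics (MoRU) draws blocks of observations and averages over all pairs within each block. MoIU draws $K$ blocks of $M$ pairs uniformly from $\Lambda_n$. Both return the median of the block averages. We first recall their guarantees.

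**Theorem 1.1** (Laforgue et al., 2019, Proposition 3; Hieu and Ledent, 2026, Theorem 3.1). There is an absolute $c>0$ such that, for $e^{-cn}\le\delta\le c$ and block parameters depending only on $(n,\delta)$, each of the following holds with probability at least $1-\delta$:
$$|\bar\theta_{\rm MoRU}-\theta(h)|\lesssim\sigma_1(h)\sqrt{\frac Ln}+\sigma_2(h)\frac Ln,\qquad |\widehat\theta_{\rm MoIU}-\theta(h)|\lesssim\sigma(h)\sqrt{\frac Ln}.$$

For canonical kernels the two bounds differ by a factor $\sqrt{n/L}$. Hieu and Ledent also prove two impossibility results for large $M$, but neither explains this gap. The threshold on $M$ in their Proposition 5.1 is infinite when $\sigma_1(h)=0$, and their Proposition 5.2 uses a kernel with $\sigma_2(h)=0$. We show that the gap comes from information that uniform sampling of pairs discards.

## 2 Problem Formulation

**The Question.** Let $\mathcal H_n$ be the multiset $\{h(X_i,X_j):(i,j)\in\Lambda_n\}$. We call a procedure *label-blind* if it can be simulated from $\mathcal H_n$ and independent randomness.

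Suppose the joint law of the sampled blocks is invariant under permutations of $\Lambda_n$. Writing the kernel values on $\Lambda_n$ in increasing order before sampling does not change the law of the sampled values. Hence every function of those values is label-blind. This covers the three sampling schemes of Hieu and Ledent, and the Bernoulli scheme they propose for future work, with any $K$ and $M$ and any replacement for the median. Trimmed, Winsorized and Huberized U-statistics are also label-blind.

For a class $\mathcal M$ of pairs $(\mathcal P,h)$, define
$$\mathcal R(\mathcal M)\triangleq\inf\Big\{r:\ \text{some label-blind }\widehat\theta\text{ satisfies }\sup_{(\mathcal P,h)\in\mathcal M}\mathbb P\big(|\widehat\theta-\theta(h)|>r\big)\le\delta\Big\}.$$
The estimator may know $n$, $\delta$ and $\mathcal M$. Our main class $\mathcal M(\sigma_1,\sigma_2)$ consists of all pairs with $\sigma_1(h)\le\sigma_1$ and $\sigma_2(h)\le\sigma_2$. Put
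$$\sigma^2\triangleq2\sigma_1^2+\sigma_2^2>0,\qquad V\triangleq\frac{\sigma_1^2}n+\frac{\sigma_2^2}{n^2},\qquad\kappa\triangleq\frac{\sigma^2}{nV}\in[2,n].$$
Then $\mathrm{Var}\,U_n(h)\le4V$ on the class. The ratio $\kappa$ measures degeneracy and equals $n$ when $\sigma_1=0$. We also need
$$\ell\triangleq\max\Big\{1,\log\frac1{\kappa\delta}\Big\},\qquad D\triangleq\log\frac{eL}{\ell}.$$

**The Challenge.** The usual two-point argument makes two samples hard to distinguish. Such an argument also applies to MoRU, so for canonical kernels it cannot give more than $\sigma L/n$. We need two samples that are easy to distinguish but produce the same multiset of kernel values. Moreover, each kernel must have a constant conditional mean.

*Table 1: The radius $\mathcal R(\mathcal M(\sigma_1,\sigma_2))$, up to absolute constants.*

| Confidence level | Radius | Attained by |
|---|---|---|
| $\delta>1/(e\kappa)$ | $\sqrt{V/\delta}$ | $U_n$ |
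| $\kappa^{-2}\le\delta\le1/(e\kappa)$ | $\min\{\sqrt{V/\delta},\ \sigma\sqrt{L/(nD)}\}$ | $U_n$ or the estimator of Section 4 |
| $\delta<\kappa^{-2}$ | $\sigma\sqrt{L/n}$ | MoIU |

## 3 Main Results

The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are absolute. We always assume
$$e^{-c_0n}\le\delta\le c_0\tag{1}$$
for a sufficiently small absolute $c_0>0$. In particular, $n$ is large. Complete proofs are in the supplementary material.

### 3.1 Two Laws with the Same Kernel Values

The *overlap* of two models is one minus the total variation distance between their laws of $\mathcal H_n$.

**Proposition 3.1.** Let $\sigma_1\le\sigma_2$ and $h(x,y)=\langle x,y\rangle$. Let $1\le q\le s\le n/6$ be integers with $q$ a power of $4$, and let $\epsilon\in(0,1/40]$ be rational. For some $d$ there are laws $\mathcal P_0,\mathcal P_1$ on $\mathbb R^d$ with $(\mathcal P_i,h)\in\mathcal M(\sigma_1,\sigma_2)$, whose kernel means satisfy $\theta_1-\theta_0\ge\sigma_2\sqrt{\epsilon s/(32n)}$, and
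$$\boxed{\ \text{overlap}\ \ge\ c\min\left\{\Big(\frac q{es}\Big)^{66s},\ \frac{(q/es)^{66(q-1)}}{s(1+\kappa\epsilon)}\right\}.\ }\tag{2}$$
If $\sigma_1=0$, then $\mathcal P_0$ has mean zero.

**Proof.** (Sketch) Take values $x_0,\dots,x_J$ of alternating sign and growing size, with frequencies inversely proportional to $|x_j|$. A row of the kernel matrix that carries two consecutive values then has mean zero. In the first model, rare observations have rows carrying
$$(x_0,x_1),\ (x_2,x_3),\ \dots,\ (x_{J-2},x_{J-1}).$$
In the second model, $x_0$ is scattered over all pairs, which shifts the mean. The rare observations now carry
$$(x_1,x_2),\ (x_3,x_4),\ \dots,\ (x_{J-1},x_J).$$
For canonical kernels we make $x_J$ so rare that it usually does not occur, and the two multisets can then coincide.

The variance constraint makes the $j$-th kind of row exponentially unlikely in $j$. However, the number of such rows that we need decays geometrically. For $q=s$, the whole chain therefore has probability $e^{-O(s)}n^{-O(1)}$. $\square$

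### 3.2 The Minimax Radius

**Theorem 3.1.** Under (1),
$$\boxed{\ \mathcal R\big(\mathcal M(\sigma_1,\sigma_2)\big)\asymp\min\left\{\sqrt{\frac V\delta},\ \sigma\sqrt{\frac{L}{n\log(eL/\ell)}}\right\}.\ }$$
If $\sigma_1\le\sigma_2$, the lower bound holds even when the kernel is known to be the inner product on a Euclidean space of sufficiently high dimension.

If $\delta\le\kappa^{-2}$, then $1/(\kappa\delta)\ge\ell\ge L/2$. This gives the following consequence.

**Corollary 3.1.** If $\delta\le\kappa^{-2}$, and in particular if $\delta\le n^{-2}$, then $\mathcal R(\mathcal M(\sigma_1,\sigma_2))\asymp\sigma\sqrt{L/n}$. In this range no label-blind estimator improves the order of the MoIU bound, even if it evaluates all $\binom n2$ pairs and knows that the kernel is canonical.

**Remark 3.1** (Testing). For the inner product, $\theta(h)=\|\mathbb EX\|^2$ and $\sigma_2(h)=\|\mathrm{Cov}X\|_F$. Consider testing $\mathbb EX=0$ against $\|\mathbb EX\|^2\ge\Delta$, under $\|\mathrm{Cov}X\|_F\le1$ and in arbitrary dimension, with both error probabilities at most $\delta\le n^{-2}$. The two laws chosen in Appendix D show that label-blind tests need $\Delta\gtrsim\sqrt{L/n}$. Thresholding MoRU succeeds once $\Delta\ge CL/n$, because $\sigma_1^2(h)\le\|\mathbb EX\|^2$.

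### 3.3 Other Moment Assumptions

For $1<p<\infty$, let $\mathcal K_p$ be the class of pairs $(\mathcal P,h)$ with $h$ canonical and $\mathbb E|h(X_1,X_2)-\theta(h)|^p\le1$.

**Theorem 3.2.** If (1) holds and $\delta\le n^{-100p}$, then
$$\frac cp\Big(\frac Ln\Big)^{1-1/p}\le\mathcal R(\mathcal K_p)\le C\Big(\frac Ln\Big)^{1-1/p}.$$

For $p\le2$, this is the square root of the rate that Joly and Lugosi (2016, Theorem 3) attain with labels. For $p>2$, it shows that no finite moment restores the rate $L/n$.

## 4 A Sharper Rate in the Intermediate Window

Take $\sigma_1=0$ and $\delta=1/(n\log n)$. Chebyshev's bound for $U_n$ and the MoIU bound both have order $\sigma\sqrt{\log n/n}$. The radius in Theorem 3.1 is smaller by a factor $\sqrt{\log\log n}$. We now give the estimator that achieves it.

Let $\psi_T$ be the projection of $\mathbb R$ onto $[-T,T]$, let $m$ be a median of $\mathcal H_n$, and define the Winsorized mean
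$$W_T\triangleq m+U_n\big(\psi_T(h-m)\big).$$
With $T_1\triangleq\sigma\sqrt{nD/L}$ and $T_2\triangleq\sigma\sqrt{n/\ell}$, set
$$\widehat\theta_{\rm sw}\triangleq\begin{cases}W_{T_1}&\text{if }U_n\big(\psi_{T_2}^2(h-m)\big)\le(21\sigma)^2,\\ U_n(h)&\text{otherwise.}\end{cases}$$

**Proposition 4.1.** If $\kappa^{-2}\le\delta\le1/(e\kappa)$, then throughout $\mathcal M(\sigma_1,\sigma_2)$, with probability at least $1-\delta$,
$$|\widehat\theta_{\rm sw}-\theta(h)|\le C\sigma\sqrt{\frac L{nD}}.$$

**Proof.** (Sketch) The estimator returns the plain average precisely when it sees many large values. That event has probability at most $e^{-2\ell}$, even given any two observations. We show that restricting to it improves Chebyshev's bound by a factor $e^{-\ell}$. Off that event, $W_{T_1}$ is close to a U-statistic truncated at the higher level $T_2$. Higher truncation disturbs degeneracy less, and Bennett's inequality turns this into the factor $D$. $\square$

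## 5 Related Works

**Robust U-statistics.** Joly and Lugosi (2016) and Laforgue et al. (2019) obtain fast rates for degenerate kernels from blocks of observations. The closest work is Hieu and Ledent (2026), whose lower bounds concern MoIU with large blocks and use an example of Catoni (2012). Functionals of the empirical law of the kernel values go back at least to the generalized L-, M- and R-statistics of Serfling (1984). The M-estimator of Minsker and Wei (2020) is of this type, and its guarantee also involves the full variance. Corollary 3.1 shows that, at high confidence, this dependence is unavoidable for the whole family. Maurer (2022) and Ke (2026) prove concentration inequalities for incomplete U-statistics with bounded or sub-Gaussian kernels.

**Lower bounds.** The high-probability two-point method is standard (Devroye et al., 2016; Ma et al., 2024). Chen and Cherapanamjeri (2023) study the statistical cost of a different invariance, affine equivariance. Comparing histograms through multivariate Poisson approximation is an idea from property testing (Valiant, 2011). Our Lemma B.2 is a bound of the type proved by Roos (1999), and its proof follows the Charlier–Parseval method of Zacharovas and Hwang (2010). To our knowledge, the label-blind rates, the chain construction and the switching estimator are new.

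## 6 Conclusion

At high confidence, MoIU already extracts everything that the unlabeled kernel values can offer, up to constants. An estimator that benefits from degeneracy in this range must use which pairs share an observation, either in its sampling design or in its aggregation. Our examples have very large dimension, and $\widehat\theta_{\rm sw}$ needs to know $\sigma$ and $\kappa$. The dependence on dimension, adaptation to these parameters and sharp constants remain open.

---

# Supplementary Material

## A Table of Notations

| Notation | Description |
|---|---|
| $\mathcal H_n$, $m$ | Multiset of kernel values, and a median of it |
| $\sigma^2$, $V$, $\kappa$ | $2\sigma_1^2+\sigma_2^2$; $\ \sigma_1^2/n+\sigma_2^2/n^2$; $\ \sigma^2/(nV)$ |
| $L$, $\ell$, $D$ | $\log(1/\delta)$; $\ \max\{1,\log(1/(\kappa\delta))\}$; $\ \log(eL/\ell)$ |
| $\psi_T$, $W_T$ | Projection onto $[-T,T]$; Winsorized mean |
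| $\mathbb Ef$, $f_1(x)$ | $\mathbb Ef(X_1,X_2)$; $\ \mathbb Ef(x,X_1)$, for a symmetric kernel $f$ |
| $f_2(x,y)$ | $f(x,y)-f_1(x)-f_1(y)+\mathbb Ef$ |

## B Preliminaries

Hoeffding's decomposition reads
$$U_n(f)=\mathbb Ef+\frac2n\sum_{i}\big(f_1(X_i)-\mathbb Ef\big)+U_n(f_2).\tag{3}$$
Here $\mathbb Ef_2^2\le\mathbb Ef^2$ and $\|f_2\|_\infty\le4\|f\|_\infty$. We use three standard inequalities.

**(H)** If $0\le f\le b$ and $x>0$, then $\mathbb P(U_n(f)>2\mathbb Ef+3bx/n)\le e^{-x}$. Indeed, with $k=\lfloor n/2\rfloor\ge n/3$, the permutation argument of Hoeffding (1963) gives $\mathbb Ee^{kU_n(f)/b}\le(1+(e-1)\mathbb Ef/b)^k\le e^{2k\mathbb Ef/b}$.

**(Be)** If the $Z_i$ are independent and centered, $|Z_i|\le b$ and $\sum_i\mathbb EZ_i^2\le v$, then Bennett's inequality gives $\mathbb P(|\sum_iZ_i|\ge t)\le2\big(ev/(bt)\big)^{t/b}$.

**(AG)** For bounded $f$ and $\eta\in(0,1/2)$, we have $|U_n(f_2)|\le C\|f_2\|_\infty\log(1/\eta)/n$ with probability at least $1-\eta$ (Arcones and Giné, 1993; see also Joly and Lugosi, 2016, Eq. (5)).

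**Lemma B.1** (Centering). Suppose $\theta(h)=0$ and $\mathbb E|h|\le1$. Then $|m|\le16$ with probability at least $1-e^{-n/10}$. On this event,
$$|W_T-U_n(\psi_T(h))|\le16\,U_n\big(\mathbf 1_{|h|>T-16}\big).$$

**Proof.** By (H), with the stated probability the fraction of values outside $[-16,16]$ is at most $1/8+3/10<1/2$. The projections onto $[m-T,m+T]$ and $[-T,T]$ differ by at most $|m|$, and they agree at every $y$ with $|y|\le T-16$. $\square$

**Lemma B.2** (Poisson approximation). Let $(Y_e)$ be finitely many independent variables with values in a finite set containing $0$. For each nonzero value $x$, let $S_x$ count the indices $e$ with $Y_e=x$, and put $p_{ex}=\mathbb P(Y_e=x)$ and $\lambda_x=\sum_ep_{ex}$. If $\sum_{x\ne0}\max_ep_{ex}\le1/5$, then the law of $S=(S_x)$ is within total variation distance $1/4$ of $\bigotimes_x\mathrm{Poi}(\lambda_x)$.

**Proof.** Discard the values with $\lambda_x=0$. The normalized Charlier polynomials $C_\alpha$ form an orthonormal basis for the product Poisson law. They are defined by
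$$\prod_x\big(1+z_x/\sqrt{\lambda_x}\big)^{S_x}e^{-\sqrt{\lambda_x}z_x}=\sum_\alpha C_\alpha(S)\frac{z^\alpha}{\sqrt{\alpha!}}.$$
The expectation of the left side over $S$ is $\prod_e(1+\zeta_e)e^{-\zeta_e}$, where $\zeta_e=\sum_xp_{ex}z_x/\sqrt{\lambda_x}$.

Let the $z_x$ be independent standard complex Gaussians, so that the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $\chi^2$ be the chi-square divergence of $S$ from the Poisson law. Parseval's identity and $|(1+\zeta)e^{-\zeta}|^2\le e^{|\zeta|^2}$ give
$$1+\chi^2=\sum_\alpha\big(\mathbb EC_\alpha(S)\big)^2\le\mathbb E_z\exp\Big(\sum_e|\zeta_e|^2\Big).$$
The exponent is a nonnegative Hermitian form with trace $\sum_{e,x}p_{ex}^2/\lambda_x\le1/5$. If its eigenvalues are $\tau_i$, the right side equals $\prod_i(1-\tau_i)^{-1}\le5/4$. The total variation distance is therefore at most $\sqrt{\chi^2}/2\le1/4$. $\square$

## C Proof of Proposition 3.1

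### C.1 Array Models

An *array model* consists of finitely many types $u$ with probabilities $\pi_u>0$, a background measure $\mu_\circ$, and a row measure $\mu_u$ for each type. These measures have finite support in $\mathbb R\setminus\{0\}$ and rational masses. Each sum $\mu_\circ+\mu_u+\mu_v$ must have mass at most one. Adding an atom at zero turns it into a probability law $F_{uv}$, whose mean we denote by $\bar F_{uv}$.

To sample from the model, draw i.i.d. types $u_1,\dots,u_n$, and then independent entries $Y_{ij}\sim F_{u_iu_j}$ for $i<j$. The next lemma produces such entries from inner products of i.i.d. vectors.

**Lemma C.1.** Let $u\sim\pi$, and let the *tag* $I$ be independent of $u$ and uniform on $[n^2]$. There is a finite-dimensional random vector $Z$, defined jointly with $(u,I)$, such that i.i.d. copies $(u_i,I_i,Z_i)$ satisfy:

1. $\mathbb E[Z_1\mid u_1,I_1]=0$.
2. Given the types and any pairwise distinct tags, the variables $\bar F_{u_iu_j}+\langle Z_i,Z_j\rangle$, $i<j$, are independent with laws $F_{u_iu_j}$.
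3. $\mathbb E\langle Z_1,Z_2\rangle^2\le2\sum_{u,v}\pi_u\pi_v\mathrm{Var}(F_{uv})$.

**Proof.** Call each value $\alpha$ of $(u,I)$ a cell, let $P_\alpha$ be its probability, and order the cells. Let $Q$ be a common denominator of all masses.

Fix cells $\alpha<\alpha'$ of types $u,v$. Choose $g:\mathbb Z_Q\to\mathbb R$ such that $\bar F_{uv}+g(a)\sim F_{uv}$ for uniform $a$. The symmetric matrix $g(a+a')$ has zero row sums. Hence
$$g(a+a')=\sum_k\lambda_k\phi_k(a)\phi_k(a'),\qquad\sum_k\lambda_k^2=\mathrm{Var}(F_{uv}),$$
where the $\phi_k$ are centered and orthonormal under the uniform law.

Reserve a block of coordinates for this pair of cells, and put $\omega=(P_{\alpha'}/P_\alpha)^{1/4}$. In that block, a point has coordinates
$$\big(\omega|\lambda_k|^{1/2}\phi_k(a)\big)_k\ \text{ in cell }\alpha,\qquad\big(\omega^{-1}\mathrm{sgn}(\lambda_k)|\lambda_k|^{1/2}\phi_k(a)\big)_k\ \text{ in cell }\alpha',$$
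and zero in all other cells. Each point draws an independent uniform $a$ for each block.

Property 1 is immediate. Two points in different cells share exactly one block, where their inner product is $g(a+a')$. Different pairs of cells use different blocks, which proves property 2.

Points in different cells contribute $\sum_{\alpha\ne\alpha'}P_\alpha P_{\alpha'}\mathrm{Var}(F_{uv})$ to the expectation in property 3. For two points in the same cell $\alpha$, the inner product is a sum over $\alpha'\ne\alpha$ of independent centered terms with variances $(P_{\alpha'}/P_\alpha)\mathrm{Var}(F_{uv})$. Multiplying by $P_\alpha^2$ and summing gives the same contribution again. $\square$

The $n$ tags are pairwise distinct with probability at least $1/2$, independently of the types.

### C.2 The Chain

We carry a moment exponent $p>1$ for later use. Fix $s,q,\epsilon$ as in Proposition 3.1 and a rational $\beta>0$. Let $J=2+\log_2q$, which is even, and define
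$$k_1=s,\qquad k_j=2^{J-j}\quad(2\le j\le J),$$
$$\rho_0=\frac{\epsilon s}2,\qquad\rho_j=\epsilon q4^{-j}\quad(1\le j<J),\qquad\rho_J=\min\{\rho_{J-1},\beta\}.$$
The $\rho_j$ are nonincreasing, and $\rho_{j-1}/k_j=\epsilon2^{-j}$ for $1\le j\le J$.

Define $w>0$ by $w^p=n\rho_0^{p-1}/16$. Let $\nu_j$ be the mass $\rho_j$ placed at the point $x_j=(-1)^jw/\rho_j$. These points are distinct, and $\nu_j$ has first moment $(-1)^jw$.

For $1\le j\le J$, type $j$ has row measure and probability
$$\mu_j=\frac{\nu_{j-1}+\nu_j}{k_j},\qquad\pi_j=\frac{k_jt_j}n,\qquad\text{where }t_j=2^{-j}\Big(\frac{\rho_j}{\rho_0}\Big)^{p-1}.$$
Each $\mu_j$ has first moment zero. Type $0$ has row measure zero and takes the remaining probability. We use three models:

- $\mathsf A$ has type $0$ and the odd types, with $\mu_\circ=0$. All its means $\bar F_{uv}$ equal $0$.
- $\mathsf B$ has the types $0,2,\dots,J$, with $\mu_\circ=2\nu_0/n$. All its means equal $2w/n$.
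- $\mathsf B'$ is $\mathsf B$ with $\mu_J$ replaced by $\nu_{J-1}$, which has first moment $-w$.

In each model,
$$\sum_j\max_{u,v}F_{uv}(\{x_j\})\le\frac{2\rho_0}n+\sum_{j=1}^J\frac{4\rho_{j-1}}{k_j}\le5\epsilon\le\frac18,\tag{4}$$
so the laws $F_{uv}$ are well defined. Also,
$$\sum_{u,v}\pi_u\pi_v\int|y|^p\,dF_{uv}\le\frac2nw^p\rho_0^{1-p}+\frac4n\sum_{j=1}^Jt_jw^p\rho_j^{1-p}\le\frac18+\frac14=\frac38.\tag{5}$$

Let $\mathcal C$ be the event that each nonzero type $j$ of the model occurs exactly $k_j$ times.

**Lemma C.2.** Conditionally on $\mathcal C$, the multisets of entries under $\mathsf A$ and $\mathsf B'$ have overlap at least $1/4$. The same holds for $\mathsf A$ and $\mathsf B$ if $\beta\le1/(4n)$. Moreover,
$$\mathbb P_{\mathsf A}(\mathcal C)\ge\Big(\frac q{es}\Big)^{28ps},\qquad\mathbb P_{\mathsf B}(\mathcal C)=\mathbb P_{\mathsf B'}(\mathcal C)\ge\frac{4^{-p}}{15}\cdot\frac{(q/es)^{33p(q-1)}}{[s(1+\epsilon/\beta)]^{p-1}}.\tag{6}$$

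**Proof.** Given the types, the expected counts of the nonzero values form the measure $\binom n2\mu_\circ+(n-1)\sum_i\mu_{u_i}$. On $\mathcal C$, this equals $(n-1)\sum_{j<J}\nu_j$ under both $\mathsf A$ and $\mathsf B'$. Under $\mathsf B$ there is one further term, $(n-1)\nu_J$, of mass at most $n\beta$.

By (4) and Lemma B.2, each count vector is within distance $1/4$ of its Poisson approximation. These approximations coincide for $\mathsf A$ and $\mathsf B'$, and they are within distance $n\beta$ for $\mathsf A$ and $\mathsf B$. The counts determine the multiset, so the overlap claims follow.

For (6), let $k=\sum_jk_j$, with $j$ ranging over the nonzero types of the model. Then $k\le s+2q\le n/2$ and $\pi_0\ge1-k/n\ge e^{-2k/n}$. Thus
$$\mathbb P(\mathcal C)=\frac{n!}{(n-k)!}\,\pi_0^{n-k}\prod_j\frac{\pi_j^{k_j}}{k_j!}\ge\Big(\frac n2\Big)^ke^{-2k}\prod_j\Big(\frac{t_j}n\Big)^{k_j}\ge\prod_j\Big(\frac{t_j}{15}\Big)^{k_j}.$$
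For $1\le j<J$ we have $\rho_j/\rho_0=2\cdot4^{-j}q/s$, and so $\log(15/t_j)\le4pj\log(es/q)$. Since $\sum_{j\ge2}jk_j\le6q$, the bound for $\mathsf A$ follows.

Under $\mathsf B$, there are no factors with $j<J$ if $q=1$. If $q\ge4$, their product is at least $(q/es)^{24pq}$. In both cases it is at least $(q/es)^{32p(q-1)}$. Finally, $k_J=1$ and
$$t_J=\frac1{4q}\min\Big\{\frac1{2qs},\frac{2\beta}{\epsilon s}\Big\}^{p-1}\ge(4q)^{-p}\,[s(1+\epsilon/\beta)]^{1-p}.$$
The inequality $q\le(es/q)^{q-1}$ completes the proof. $\square$

### C.3 The Two Laws

**Proof.** (Proposition 3.1) By scaling, assume $\sigma_2=1$. Take $p=2$ and $\beta=1/\lceil8\kappa\rceil$. Since $1/\kappa\le\sigma_1^2+1/n$,
$$\frac1{9\kappa}\le\beta\le\frac14\max\Big\{\sigma_1^2,\frac1n\Big\}.$$
For each model we take $X=(\xi_u,Z)$, with $Z$ from Lemma C.1 and a scalar $\xi_u$ depending on the type. We pad with zeros so that the dimensions agree. By properties 1 and 3 of that lemma and by (5), the inner-product kernel satisfies
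$$\theta(h)=(\mathbb E\xi_u)^2,\qquad\sigma_1^2(h)=(\mathbb E\xi_u)^2\,\mathrm{Var}(\xi_u),\qquad\sigma_2^2(h)\le\mathrm{Var}(\xi_u)^2+\tfrac34.$$

**(i) The case $\sigma_1^2\le1/n$.** Use $\mathsf A$ with $\xi_u\equiv0$, and $\mathsf B$ with $\xi_u\equiv\sqrt{2w/n}$. The kernel is canonical under both laws, with $\sigma_2(h)\le1$, and $\theta_1-\theta_0=2w/n$. We have $\beta\le1/(4n)$, and $\xi_u\xi_v=\bar F_{uv}$ in both models.

**(ii) The case $\sigma_1^2>1/n$.** Use $\mathsf A$ with $\xi_u\equiv1$. Use $\mathsf B'$ with $\xi_u=\xi\triangleq\sqrt{1+2w/n}$ for $u\ne J$, and $\xi_J=\xi-w/\xi$.

We have $\pi_J\le1/(4n)$ and $\pi_Jw^2=2^{-J}\rho_J/16\le\beta$. Under $\mathsf B'$, therefore, $0\le\mathbb E\xi_u\le\xi$ and $\mathrm{Var}(\xi_u)\le\beta/\xi^2$. This gives $\sigma_1^2(h)\le\beta\le\sigma_1^2$ and $\sigma_2(h)\le1$. Also,
$$\theta_1-\theta_0\ge\xi^2-2\pi_Jw-1\ge w/n.$$
In both models $\xi_u\xi_v=1+\bar F_{uv}$, unless $u=v=J$. No such pair occurs on $\mathcal C$, because $k_J=1$.

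In either case $\theta_1-\theta_0\ge w/n=\sqrt{\epsilon s/(32n)}$. Given $\mathcal C$ and distinct tags, the kernel values are distributed as the array entries plus a constant common to the two models. By Lemma C.2, the overlap is at least
$$\tfrac18\min\{\mathbb P_{\mathsf A}(\mathcal C),\mathbb P_{\mathsf B}(\mathcal C)\}.\tag{7}$$
Substituting (6) with $p=2$ and $1/\beta\le9\kappa$ gives (2). $\square$

## D Proof of Theorem 3.1

Put $s_*=\min\{1/(\kappa\delta),L/D\}$. The claim is that $\mathcal R\asymp\sigma\sqrt{s_*/n}$. Note that $1\le\ell\le L/D\le L$.

**Upper bound.** By Chebyshev's inequality, $U_n(h)$ achieves the radius $2\sqrt{V/\delta}$. If $\delta>1/(e\kappa)$, this suffices, since then $1/(\kappa\delta)\le es_*$. If $\delta<\kappa^{-2}$, then $D\le\log(2e)$, and by Theorem 1.1 MoIU achieves $C\sigma\sqrt{L/(nD)}$. In the remaining range, Proposition 4.1 gives that radius. In these last two cases we use $U_n(h)$ instead whenever its radius is smaller.

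**Lower bound.** Suppose two models have overlap greater than $2\delta$ and kernel means $\Delta$ apart. Then $\mathcal R\ge\Delta/2$, because a smaller radius would give a test whose two error probabilities sum to at most $2\delta$.

First let $\sigma_1>\sigma_2$. We use the standard example with $h(x,y)=x+y$. Under one law $X=0$. Under the other, $X=\sigma_1/\sqrt\pi$ with probability $\pi=L/(4n)$, and $X=0$ otherwise. The overlap is at least $(1-\pi)^n\ge\sqrt\delta>2\delta$, and $\Delta=\sigma_1\sqrt{L/n}\gtrsim\sigma\sqrt{s_*/n}$.

Now let $\sigma_1\le\sigma_2$, so that $\sigma_2\ge\sigma/\sqrt3$. By Proposition 3.1, it suffices to choose parameters with $\epsilon s\gtrsim s_*$ for which (2) exceeds $2\delta$. Fix an absolute $a\in(0,1/800]$ that is small compared with the constant in (2), and then take $c_0$ small.

**(i) The case $as_*\le1$.** Take $s=q=1$ and a rational $\epsilon\in[as_*/80,as_*/40]$. Then $\kappa\epsilon\le a/\delta$, so (2) is at least $c\min\{e^{-66},\delta/(\delta+a)\}>2\delta$.

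**(ii) The case $as_*>1$.** Take $\epsilon=1/40$ and $s=\lfloor as_*\rfloor\le n/6$. Let $q$ be the largest power of $4$ not exceeding $\max\{1,s\ell/L\}$. Then $q\le s$ and
$$\log(es/q)\le D+\log4\le3D.$$
The first entry of the minimum in (2) is thus at least $e^{-198aL}\ge\sqrt\delta$.

We show that the second entry is at least $\delta/a$, using $1+\kappa\epsilon\le\kappa$. If $q=1$, it is at least $1/(s\kappa)\ge\delta/a$. If $q\ge4$, then
$$4\le q\le s\ell/L\le a\ell/D.$$
Hence $D\le\ell/4$ and $\ell=\log(1/(\kappa\delta))$. It follows that
$$s\le aL=a\ell e^{D-1}\le ae^{3\ell/4},\qquad(q/es)^{66(q-1)}\ge e^{-198a\ell}\ge e^{-\ell/4}.$$
The second entry is therefore at least $e^{-\ell}/(a\kappa)=\delta/a$. The overlap is at least $c\min\{\sqrt\delta,\delta/a\}>2\delta$. $\square$

## E Proof of Theorem 3.2

**Lower bound.** Use the models $\mathsf A$ and $\mathsf B$ with exponent $p$, $\epsilon=1/40$ and $\beta=1/(4n)$. Let $s=q$ be the largest power of $4$ not exceeding $L/(100p)$. On the triples of Lemma C.1, define
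$$h\big((u,I,Z),(u',I',Z')\big)=\bar F+\langle Z,Z'\rangle\mathbf 1_{I\ne I'},$$
where $\bar F=0$ for $\mathsf A$ and $\bar F=2w/n$ for $\mathsf B$.

This kernel is canonical with mean $\bar F$. By (5) and Jensen's inequality, $\mathbb E|h|^p\le1$, so $h/2$ belongs to $\mathcal K_p$. The two means of $h/2$ differ by
$$\frac wn=16^{-1/p}\Big(\frac s{80n}\Big)^{1-1/p}\ge\frac cp\Big(\frac Ln\Big)^{1-1/p}.$$
The overlap bound (7) holds for the same reason as before. By (6), for large $n$ it is at least $e^{-33ps}n^{-3p}\ge\delta^{0.36}>2\delta$.

**Upper bound.** Use $W_T$ with $T=16+(n/L)^{1/p}$. By translation equivariance, assume $\theta(h)=0$. Put $f=\psi_T(h)$. Since $h$ is canonical,
$$|\mathbb Ef|\le\mathbb E|f_1(X_1)|\le\mathbb E|h-f|\le T^{1-p}.$$
Apply (H) to $\mathbf 1_{|h|>T-16}$ and to $(|f_1(x)|+|f_1(y)|)/2$, and apply (AG) to $f$. With probability at least $1-3\delta^2$,
$$U_n(\mathbf 1_{|h|>T-16})\le\frac{8L}n,\qquad\frac1n\sum_i|f_1(X_i)|\le2T^{1-p}+\frac{6TL}n,\qquad|U_n(f_2)|\le\frac{CTL}n.$$
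By (3) and Lemma B.1, $|W_T|\le C(L/n)^{1-1/p}$ except with probability $3\delta^2+e^{-n/10}\le\delta$. $\square$

## F Proof of Proposition 4.1

### F.1 Variance on a Rare Event

**Lemma F.1.** Let $(\mathcal P,h)\in\mathcal M(\sigma_1,\sigma_2)$. Let $E$ be an event with $\mathbb P(E\mid X_i,X_j)\le\eta\le1$ almost surely, for all $i<j$. Then
$$\mathbb E\big[(U_n(h)-\theta(h))^2\mathbf 1_E\big]\le128\,V\sqrt\eta.$$

**Proof.** Assume $\theta(h)=0$. Put $S_1=\sum_ih_1(X_i)$ and $S_2=\sum_{i<j}g_{ij}$, where $g_{ij}=h_2(X_i,X_j)$.

In $\mathbb E[S_1^2\mathbf 1_E]$, the diagonal terms contribute at most $n\sigma_1^2\eta$. The off-diagonal sum has $L^2$ norm at most $\sqrt2n\sigma_1^2$. By Cauchy–Schwarz, $\mathbb E[S_1^2\mathbf 1_E]\le3n\sigma_1^2\sqrt\eta$.

In $\mathbb E[S_2^2\mathbf 1_E]$, we group the products according to the number of shared indices.

- *Two shared indices.* The squares contribute at most $\binom n2\sigma_2^2\eta$.
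- *One shared index $i$.* Given $X_i$, the products $g_{ij}g_{ik}$ with $j<k$ are orthogonal. So $\sum_{j\ne k}g_{ij}g_{ik}$ has conditional $L^2$ norm at most $\sqrt2n\,\mathbb E[g_{ij}^2\mid X_i]$. Conditional Cauchy–Schwarz and summation over $i$ give at most $\sqrt2n^2\sigma_2^2\sqrt\eta$.
- *No shared index.* Each set of four indices carries six products, each of $L^2$ norm at most $\sigma_2^2$. Products on different sets are orthogonal. The contribution is at most $6\binom n4^{1/2}\sigma_2^2\sqrt\eta$.

Altogether, $\mathbb E[S_2^2\mathbf 1_E]\le4n^2\sigma_2^2\sqrt\eta$. The claim follows from $U_n(h)^2\le8S_1^2/n^2+32S_2^2/n^4$. $\square$

### F.2 Analysis of the Estimator

**Proof.** (Proposition 4.1) By equivariance, assume $\theta(h)=0$ and $\sigma=1$. Put
$$s=L/D,\qquad r=\sqrt{s/n},\qquad\gamma=\sqrt{s/\ell},$$
so that $T_1=1/r$ and $T_2=\gamma/r$. The hypothesis gives $\delta=e^{-\ell}/\kappa\ge n^{-2}$ and $L\le2\log\kappa\le2\log n$. Since $n$ is large,
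$$1\le\gamma\le\sqrt L\le\kappa,\qquad r^2\le1/\gamma,\qquad T_1\ge32.$$
We also have $\sigma_1^2\le nV=1/\kappa$. Finally, $\gamma^2=e^{D-1}/D\ge e^{D/2-1}$, which gives
$$(e\gamma)^{-s}\le\delta^{1/4}.\tag{8}$$

Let $Y=U_n(\psi_{T_2}^2(h))$, and work on the event $|m|\le16$ of Lemma B.1. The function $\psi_{T_2}$ is $1$-Lipschitz. By Minkowski's inequality, the square root of the test statistic is within $16$ of $\sqrt Y$. So $Y>25$ whenever the estimator selects $U_n(h)$, and $Y\le37^2$ whenever it selects $W_{T_1}$.

**(i) When $U_n(h)$ is selected.** Fix $i<j$. The pairs meeting $\{i,j\}$ contribute at most $4T_2^2/n\le4$ to $Y$. By (H) on the other $n-2$ observations, the remaining pairs contribute more than $21$ with probability at most $e^{-2\ell}$. Lemma F.1 therefore applies to $E=\{Y>25\}$ with $\eta=e^{-2\ell}$, and
$$\mathbb P\big(|U_n(h)|>32r,\ Y>25\big)\le\frac{128Ve^{-\ell}}{1024r^2}=\frac{e^{-\ell}}{8\kappa s}\le\frac\delta8.$$

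**(ii) When $W_{T_1}$ is selected: removing heavy rows.** Lemma B.1 gives
$$|W_{T_1}-U_n(\psi_{T_1}(h))|\le64Y/T_1^2\le2rY.\tag{9}$$
Put $v(x)=\mathbb Eh^2(x,X_1)$, so that $\mathbb Ev\le1$, and define
$$G=\{x:\ v(x)\le T_1T_2,\ |h_1(x)|\le T_1\}.$$
By Markov's inequality, $\mathcal P(G^c)\le r^2/\gamma+r^2/\kappa\le2r^2/\gamma$. The number $B$ of observations outside $G$ is binomial with mean at most $2s/\gamma$. Chernoff's bound and (8) give
$$\mathbb P(B\ge15s)\le\Big(\frac{2e}{15\gamma}\Big)^{15s}\le(e\gamma)^{-15s}\le\delta^2.$$
Let $f(x,y)=\psi_{T_2}(h(x,y))\mathbf 1_G(x)\mathbf 1_G(y)$. Since $|\psi_{T_2}-\psi_{T_1}|\le\psi_{T_2}^2/T_1$, on $\{B<15s\}$ we have
$$|U_n(\psi_{T_1}(h))-U_n(f)|\le\frac Y{T_1}+\frac{2T_1B}n\le(Y+30)r.\tag{10}$$
It remains to bound the three terms of (3) for $f$.

**(iii) The mean and the linear term.** For $x\in G$, truncation changes the row mean by at most $v(x)/T_2$. Restricting the second argument to $G$ changes it by at most $T_2\mathcal P(G^c)\le2r$. Hence
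$$|f_1-h_1\mathbf 1_G|\le v\mathbf 1_G/T_2+2r.$$
We have $v\mathbf 1_G/T_2\le T_1$ and $|\mathbb Eh_1\mathbf 1_G|=|\mathbb Eh_1\mathbf 1_{G^c}|\le\sqrt2r$. It follows that
$$|\mathbb Ef|\le5r,\qquad\|f_1\|_\infty\le4T_1,\qquad\mathbb Ef_1^2\le3\Big(\frac1\kappa+\frac1\gamma+4r^2\Big)\le\frac{18}\gamma.$$
Apply (Be) with $b=8T_1$, total variance $18n/\gamma$ and $t=80nr$. By (8),
$$\mathbb P\Big(\Big|\frac1n\sum_if_1(X_i)-\mathbb Ef\Big|\ge80r\Big)\le2\Big(\frac{18e}{640\gamma}\Big)^{10s}\le2\delta^2.$$

**(iv) The canonical term.** We have $\mathbb Ef_2^2\le1$ and $\|f_2\|_\infty\le4\sqrt n$. Expand the fourth moment of $\sum_{i<j}f_2(X_i,X_j)$. A term vanishes if some index belongs to exactly one of its four pairs. So every surviving term involves at most four indices.

There are $O(n^3)$ terms with at most three indices, and by Hölder's inequality each is at most $\mathbb Ef_2^4\le16n$. A surviving term with four indices is either two disjoint doubled pairs or a four-cycle. By Cauchy–Schwarz, each such term is at most $(\mathbb Ef_2^2)^2\le1$. Thus $\mathbb EU_n(f_2)^4\le Cn^{-4}$.

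Since $r\ge n^{-1/2}$ and $\delta\ge n^{-2}$, Markov's inequality gives $|U_n(f_2)|\le C'r$ except with probability $\delta/8$, for an absolute $C'$.

**(v) Conclusion.** The exceptional events have total probability at most $e^{-n/10}+\delta/4+3\delta^2\le\delta$. Outside them, step (i) bounds the error by $32r$ when $U_n(h)$ is selected. When $W_{T_1}$ is selected, $Y\le37^2$, so (9), (10) and steps (iii) and (iv) bound the error by $Cr$. $\square$
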